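# The Deterministic Competitive Ratio of Online Unsplittable Routing in Clos Networks Is 3

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-center chooses the path of each flow when the flow starts, without knowing which flows will follow. For unsplittable flows in three-stage Clos networks, Ferreira, Atre, Sherry, Dinitz, and Sobrinho placed the best online guarantee between 2 and 3, both for congestion and for its ratio to the offline minimum. The upper bound comes from a greedy algorithm. Can that algorithm be improved?

First, we show that the best deterministic competitive ratio over all Clos networks is exactly 3. With an odd number $N\ge5$ of middle switches and unboundedly many top-of-rack switches, it is exactly $3-4/(N+1)$, and the greedy algorithm attains it. Second, we show that congestion itself behaves differently. If flows never depart and every server carries demand at most 1, then a deterministic online algorithm guarantees congestion $23/8$, while no online algorithm guarantees less than $5/2$ in all networks. Last, if flows may depart, then every online algorithm, even a randomized one, can be driven to congestion $3-\epsilon$ once both dimensions of the network exceed a polynomial in $1/\epsilon$.

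## 1 Introduction

In a Clos network, every top-of-rack (ToR) switch hosts $N$ servers and has a unit-capacity link to each of $N$ middle switches. Routing an unsplittable flow means choosing its middle switch. The *congestion* of a routing is the largest total demand on a link.

Ferreira et al. [FAS+25] studied this problem when each server sends or receives demand at most 1. Offline, they gave an algorithm with congestion and approximation factor $9/5$, and lower bounds of $3/2$. Online, they proved a lower bound of 2 on both measures. They also noted an upper bound of 3 for the *Unsorted Greedy algorithm*, which puts each arriving flow on a least congested path. They identified this gap as the key open problem of the online setting. It consists of two questions:

**(Q1) Can an online algorithm approximate the minimum congestion better than Unsorted Greedy?**

**(Q2) Can an online algorithm guarantee lower congestion than Unsorted Greedy?**

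Earlier results point in both directions. In online edge coloring, the greedy algorithm is optimal when the number of vertices is unrestricted [BMN92]. That result concerns unit demands, however, and for those Unsorted Greedy already has congestion at most 2. In online scheduling, where demands vary, Graham's greedy algorithm [Gra66] can be beaten by a constant [Alb99].

We show that the two questions have different answers. The answer to Q1 is no for deterministic algorithms, in the worst case over all networks. The answer to Q2 is yes if flows stay forever, and is asymptotically no if they may leave.

## 2 Summary of Results

Flows are *permanent* if they never depart, which is the online model of [FAS+25]. They are *temporary* if they may depart at unannounced times. The table gives the best guarantee achievable over all Clos networks.

| Flows | Measure | Algorithms | Previously | This paper |
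|---|---|---|---|---|
| Permanent | Competitive ratio | Deterministic | $[2,3]$ | $3$ |
| Permanent | Competitive ratio | Randomized | $[2,3]$ | $[5/2,\ 3]$ |
| Permanent | Congestion | Either | $[2,3]$ | $[5/2,\ 23/8]$ |
| Temporary | Congestion | Either | $[2,3]$ | $3$ |

Below, $C_{N,R}$ is the network with $N$ middle switches and $R$ ToR switches on each side.

**Main Result – Permanent Flows: A Tight Lower Bound on Approximation.** Unsorted Greedy has competitive ratio at most $1+(N-1)/\lceil N/2\rceil$ (Lemma 3.2). We match this bound exactly for odd $N$, and within $O(1/N)$ for even $N$.

**Theorem 2.1.** *Let $N\ge5$ and $c<1+\frac{N-1}{\lfloor N/2\rfloor+1}$. If $R$ is large enough in terms of $N$ and $c$, then every deterministic online algorithm for permanent flows in $C_{N,R}$ has competitive ratio at least $c$. The lower bound $3-\frac{8}{N+4}$ holds with $R=N^{O(N^2)}$.*

**Corollary 2.2.** *For permanent flows and unbounded $R$, the best deterministic competitive ratio is $3-\frac4{N+1}$ for odd $N\ge5$, and lies in $[3-\frac6{N+2},\,3-\frac2N]$ for even $N\ge6$. Over all Clos networks, it is 3.*

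The proof has two parts. The first shows that the adversary can veto any minority of the middle switches at some input switch. Routing there becomes scheduling on about $N/2$ machines against an optimum that has $N$. The second part shows that, with this handicap, geometrically growing demands leave no room to improve on the greedy bound.

**Permanent Flows: A New Routing Algorithm.** That lower bound relies on the algorithm not knowing the final scale of the demands. Link capacities supply a scale, and an algorithm can exploit it.

**Theorem 2.3.** *For all $N$ and $R$, there is a deterministic online algorithm that routes permanent flows in $C_{N,R}$ with congestion at most $23/8$, using $O(N)$ operations per flow. If it is told the minimum congestion in advance, then it achieves competitive ratio $23/8$.*

**Theorem 2.4.** *Let $N\ge11$ and $\epsilon>0$, and let $R$ be large enough in terms of both. For every online algorithm in $C_{N,R}$, deterministic or randomized, there is a sequence of permanent flows with minimum congestion at most 1 on which the algorithm has congestion at least $5/2$ with probability at least $1-\epsilon$.*

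**Temporary Flows: A Tight Lower Bound on Congestion.** With departures, neither a known scale nor randomization helps. Moreover, $R$ no longer has to grow with $N$.

**Theorem 2.5.** *Let $k\ge2$ be an integer, $N\ge30k^3$, $R\ge15000k^6$, and $\epsilon>0$. For every online algorithm in $C_{N,R}$, deterministic or randomized, there is a sequence of temporary flows on which it reaches congestion at least $3-3/k$ with probability at least $1-\epsilon$. At every moment, the flows present admit a routing with congestion at most 1.*

The same method applies to classical circuit switching. There, Tsai, Wang, and Hwang [TWH01] proved the following conclusion for sufficiently many ToR switches. We show that quadratically many suffice.

**Corollary 2.6.** *Consider a three-stage Clos network with $n$ servers per ToR switch and at least $n^2-n+1$ ToR switches per side. If a deterministic online algorithm keeps every sequence of temporary unit flows link-disjoint, then the network has at least $2n-1$ middle switches.*

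### 2.1 Roadmap

Section 3 fixes the model. Section 4 proves Theorem 2.1, and Section 5 proves Theorems 2.3 and 2.4. Section 6 treats temporary flows. Sections 7 and 8 cover related work and open questions.

## 3 Problem Setting

### 3.1 Clos Networks and Minimum Congestion Routing

The network $C_{N,R}$ has $R$ input switches, $R$ output switches, and $N$ middle switches. Input and output switches are the ToR switches. Each has $N$ servers, called sources and destinations respectively, and one link to each middle switch.

A flow has a source, a destination, and a positive demand. Throughout, we make the *hose assumption*: the flows present at any one server have total demand at most 1. A routing assigns each flow to a middle switch, and so to one link at each of its two ToR switches. The *load* of a link is the total demand assigned to it. The congestion of a routing is its largest load, and $OPT$ is the least congestion of any routing.

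The *demand graph* joins two ToR switches if some flow runs between them. Flows between the same two ToR switches are *parallel*. A switch without flows is *idle*.

**Lemma 3.1.** *Suppose that the demand graph is a forest. Suppose also that the flows at each ToR switch can be split into $N$ possibly empty groups of total demand at most $x$, with parallel flows in different groups. Then $OPT\le x$.*

*Proof.* Root each tree. Working downwards, choose at each ToR switch a bijection from its groups to the middle switches. The flows that a switch shares with its parent lie in different groups at the parent, so they already have different middle switches. They also lie in different groups at the child, so the child's bijection can respect those choices. Each link then carries one group. ∎

### 3.2 Online Algorithms

An online algorithm knows $N$ and $R$. It sees the servers and demand of each arriving flow and assigns a middle switch irrevocably. Its congestion on a sequence is the largest load reached at any time. For permanent flows, its *competitive ratio* is the supremum over sequences of its congestion divided by $OPT$. For a randomized algorithm, the sequence is fixed in advance and congestion is measured in expectation.

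Unsorted Greedy picks a middle switch that minimizes the larger of the two current loads on the path. The following bound is the standard counting argument for nonblocking networks [Clo53, MT89].

**Lemma 3.2.** *Let $\rho=1+(N-1)/\lceil N/2\rceil<3$. Unsorted Greedy has congestion at most $\rho$ for permanent or temporary flows, and competitive ratio at most $\rho$ for permanent flows.*

*Proof.* Let a flow of demand $w$ arrive, and let $\Lambda=\min\{1,OPT\}$ for the flows now present. Then $w\le\Lambda$, and the other flows at each of its ToR switches total at most $N\Lambda-w$.

Let $t$ be the larger load on the chosen path before the flow is added. Every path has a link of load at least $t$, so one of the two ToR switches has $\lceil N/2\rceil$ such links. The new loads are therefore at most
$$t+w\le \frac{N\Lambda-w}{\lceil N/2\rceil}+w\le\rho\Lambda. \qquad ∎$$

Our congestion lower bounds pass to randomized algorithms by repetition and Yao's principle [Yao77], as in [BMN92, FAS+25].

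**Lemma 3.3.** *Let $\Sigma$ be a finite set of sequences in $C_{N,R}$ such that every deterministic algorithm has congestion at least $c$ on one of them. For every $\epsilon>0$ there is a $t$ with the following property. For every randomized algorithm, some concatenation of $t$ members of $\Sigma$ causes congestion at least $c$ with probability at least $1-\epsilon$. For permanent flows, the members use disjoint ToR switches of $C_{N,tR}$. For temporary flows, they all use $C_{N,R}$, and all flows depart between members.*

*Proof.* Draw the members independently and uniformly, and fix the coins of the algorithm. Given the earlier members, the algorithm acts deterministically on the next one, so it reaches congestion $c$ with probability at least $1/|\Sigma|$. Choose $t$ with $(1-1/|\Sigma|)^t\le\epsilon$. Averaging over the coins yields a fixed concatenation as claimed. ∎

## 4 Permanent Flows: A Tight Lower Bound on Approximation

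Fix a deterministic algorithm. In §4.1 we show how the adversary restricts its choices. In §4.2 we design the demands, and in §4.3 we combine the two.

### 4.1 Vetoing Middle Switches

A *pool* is a set of input switches that lie in different components of the demand graph and have identical histories. That is, they have sent the same demands from the same source numbers through the same middle switches. Initially, all input switches form a pool.

**Lemma 4.1.** *Suppose that the demand graph is a forest with no parallel flows, and that there is a pool of $KNz$ switches. Let $V$ be a set of middle switches. Let $x$ be a demand that fits at a given source of the pool switches, with $K\le N\lfloor1/x\rfloor$.*

*The adversary can send at most one flow of demand $x$ from that source of each pool switch, using at most $Nz$ idle output switches with at most $K$ flows each, so that one of the following happens:*

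**(a)** *Some output switch receives $K$ flows, all routed through $V$.*

**(b)** *Some $z$ of the switches form a pool whose new flow is routed outside $V$.*

*The demand graph remains a forest with no parallel flows.*

*Proof.* Divide the pool into $Nz$ batches of $K$ switches, and give each batch an idle output switch. The members of a batch send their flows to that switch one at a time, stopping as soon as a flow is routed outside $V$. The bound on $K$ ensures that these flows fit at the destinations.

If all $K$ flows of some batch are routed through $V$, then (a) holds. Otherwise, each batch has one member whose flow was routed outside $V$. Among these $Nz$ members, some $z$ used the same middle switch.

Each output switch joins distinct components, and no component meets two batches. Hence no cycle forms, and the $z$ members lie in different components. This gives (b). ∎

We call one application of the lemma a *step*. A series of $J$ steps with $2\le K\le K_0$ can be carried out if $R\ge(K_0N)^J$. Indeed, each step divides the pool size by $KN$, and the output switches used in total are no more numerous than the initial pool.

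### 4.2 Designing the Demands

Let $m=\lfloor N/2\rfloor+1$ and $B=N-m-1$. Since $N\ge5$, we have $1\le B<m$. Fix $\alpha$ with $0<\alpha<B/m$, so that $\alpha<1$. Choose an integer $L\ge1$ large enough that
$$m\alpha+\beta\le B,\qquad\text{where }\ \beta=\frac1{(1+1/\alpha)^L-1}. \tag{1}$$

The demands come in rounds $k=1,\dots,(m+1)L$. Round $k$ is *long* if $L$ divides $k$. It consists of $n_k$ flows of demand $x_k=\delta(1+1/\alpha)^k$, where $n_k=m+1$ in a long round and $n_k=m$ otherwise. We take $\delta>0$ so small that all these demands together total at most 1. Note that
$$x_i=\alpha(x_{i+1}-x_i)=\beta(x_{i+L}-x_i). \tag{2}$$

The next two lemmas show that these demands are easy to place on $N$ links offline, and hard to place on $m$ links online.

**Lemma 4.2.** *For every $k$, the flows of rounds $1,\dots,k$ can be split into $N$ groups of total demand at most $x_k$.*

*Proof.* Give each flow of round $k$ its own group. Insert the other flows into the remaining $b=N-n_k$ groups in non-increasing order of demand. When a flow of round $j<k$ is to be inserted, these groups hold in total at most
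$$\sum_{i=j}^{k-1}n_ix_i=m\alpha(x_k-x_j)+E,$$
where $E$ is the sum of $x_i$ over the long rounds $i\in[j,k-1]$. The equality follows by telescoping (2).

- *Round $k$ is not long.* Then $b=B+1$ and $E\le\alpha(x_k-x_j)$. Also, $m\alpha+\alpha\le B+1$.
- *Round $k$ is long.* Then $b=B$, and $E$ runs over $i=k-L,k-2L,\dots$, so (2) gives $E\le\beta(x_k-x_j)$. Also, $m\alpha+\beta\le B$ by (1).

In both cases the total is at most $b(x_k-x_j)$. Some group therefore has room for $x_j$. ∎

**Lemma 4.3.** *However the flows of all rounds are assigned to $m$ links, there is a round $k$ at whose end some link has load at least $(2+\alpha)x_k$.*

*Proof.* Suppose not. Call a link *high* after round $k$ if its load is at least $\alpha x_{k+1}=(1+\alpha)x_k$. Let $H_k$ be the number of such links, with $H_0=0$.

A link that is high before round $k$ has load at least $\alpha x_k$. It receives at most one flow in the round, and if it receives one then it stays high. Any other link receives at most two flows, and if it receives two then it becomes high, because $\alpha<1$.

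Thus the number of flows that a link receives in round $k$ is at most
$$1+[\text{high after the round}]-[\text{high before the round}].$$
Summing over links gives $n_k-m\le H_k-H_{k-1}$. There are $m+1$ long rounds, so summing over rounds gives $m+1\le H_{(m+1)L}\le m$, a contradiction. ∎

### 4.3 Proof of Theorem 2.1

Since $2+B/m=1+(N-1)/m$, we may choose $\alpha$ in §4.2 with $2+\alpha\ge c$.

**Designing the sequence of flows.** Fix a set $S$ of $m$ middle switches, and let $V$ be its complement, so that $|V|<N/2$. For each flow of §4.2 in turn, perform one step with that demand, the first source, the set $V$, and $K=N$. Stop if outcome (a) occurs. There are $J=(m+1)(mL+1)$ steps, so $R\ge N^{2J}$ suffices.

**Bounding the minimum congestion.** At any time in round $k$, each input switch carries a subset of the flows of rounds $1,\dots,k$. Each output switch carries at most $N$ flows, of demand at most $x_k$ each. Lemmas 4.2 and 3.1 give $OPT\le x_k$.

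**Bounding the congestion of the algorithm.** If outcome (a) occurs in round $k$, then $N$ flows of demand $x_k$ share fewer than $N/2$ links. One of these links has load at least $3x_k$.

Otherwise, a switch in the last pool has sent all the flows of §4.2 through $S$. By Lemma 4.3, it has a link of load at least $(2+\alpha)x_k$ at the end of some round $k$. Cut the sequence there, which does not change the earlier decisions of the algorithm. In both cases, the congestion is at least $(2+\alpha)\,OPT$.

For the last claim of the theorem, take $L=1$ and $\alpha=\beta=B/(m+1)$. Then $J=(m+1)^2$ and $2+\alpha=1+N/(m+1)\ge3-8/(N+4)$. ∎

Corollary 2.2 follows from Theorem 2.1 and Lemma 3.2.

The theorem also shows that the worst-case *congestion* of Unsorted Greedy, with ties broken by index, tends to 3. That algorithm ignores servers and is unaffected by scaling. We may therefore divide all demands by $OPT$, and attach each flow to the servers numbered by its middle switch in an optimal routing. The resulting sequence satisfies the hose assumption.

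## 5 Permanent Flows: A New Routing Algorithm

### 5.1 Designing the Algorithm

The algorithm uses three *thresholds*,
$$\tau_1=7/8,\qquad \tau_2=15/8,\qquad \tau_3=23/8.$$
A flow of demand $w$ *crosses* $\tau$ on a link of load $\ell$ if $\ell\le\tau<\ell+w$. The link is *safe* for the flow if no threshold would be crossed, and *feasible* if $\ell+w\le\tau_3$.

> **Algorithm 1.** When a flow arrives:
>
> 1. Each of its two ToR switches nominates a set of links. If more than $N/2$ of its links are safe, it nominates those. Otherwise, it nominates all of its feasible links.
> 2. The flow is assigned to any middle switch whose link is nominated at both ends.

While all loads are at most $\tau_3$, safe links are feasible, so the algorithm never exceeds $\tau_3$. Any two sets of more than $N/2$ middle switches intersect. It therefore remains to show that more than $N/2$ links are always feasible.

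### 5.2 Analyzing the Algorithm

We use only three facts about the flows at a ToR switch, including the arriving one. Each has demand at most 1, their total is at most $N$, and at most $N$ of them exceed $1/2$. These facts follow from the hose assumption. They also hold after dividing all demands by a known $OPT$. Hence the next lemma proves both parts of Theorem 2.3.

**Lemma 5.1.** *Whenever a flow arrives, more than $N/2$ links at each of its ToR switches are feasible.*

*Proof.* Consider the first failure, and let $w$ be the arriving demand. All links and flows below belong to the switch at which the failure occurs. Let $n=\lceil N/2\rceil$, let $\ell_j$ be the current load of link $j$, and let $W=\sum_j\ell_j\le N-w$.

There is a set $T$ of $n$ links with $\ell_j>23/8-w\ge15/8$. If $w\le7/8$, then $W>2n\ge N$, which is impossible. So $w>7/8$ and
$$W<N-7/8. \tag{3}$$
We will show that the links outside $T$ make up almost all of the amount by which the links in $T$ fall short of load 2.

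**Finding witnesses.** On each $j\in T$, a flow of some demand $a_j$ crossed $\tau_1$, and a flow of some demand $b_j$ crossed $\tau_2$. These are different flows, since $\tau_2-\tau_1=1$. This gives $2n\ge N$ flows besides the arriving one, so one of them has demand at most $1/2$.

For $d\in[0,3/8]$, we can therefore define $f_d$ as the last flow of demand at most $7/8-d$ that crossed a threshold. When $f_d$ arrived, an unsafe link was nominated, so at least $n$ links were unsafe. Let $P_d$ consist of those unsafe links other than the one that $f_d$ took. Then $|P_d|\ge n-1$.

Just after $f_d$ was routed, each link in $P_d$ had load in $(\tau-7/8+d,\ \tau]$ for some threshold $\tau$. In particular, its load exceeded $d$. Every later crossing was made by a flow of demand greater than $7/8-d$.

Now let $j\in T\cap P_d$ with $\ell_j<2$. The threshold in question cannot be $\tau_3$, so one of the following holds:

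- **(i)** It is $\tau_1$. Then $a_j,b_j>7/8-d$ and $\ell_j>d+a_j+b_j$.
- **(ii)** It is $\tau_2$. Then $b_j>7/8-d$ and $\ell_j>1+d+b_j$.

**Assigning credits.** The set $P_d$ is piecewise constant in $d$. For $j\in T$, define
$$\kappa_j=\int_0^{1/8}[\,j\notin P_d\,]\,\mathrm{d}d+\tfrac18\,[\,j\notin P_{3/8}\,].$$

*Claim: $\ell_j+\kappa_j\ge2$ for all $j\in T$.* Let $\Delta=2-\ell_j$, so that $\Delta<1/8$. We may assume that $\Delta>0$ and $j\in P_{3/8}$.

Suppose first that $b_j\le7/8-\Delta$. For $d\le\Delta$, neither (i) nor (ii) holds, so $\kappa_j\ge\Delta$.

Suppose instead that $b_j>7/8-\Delta>3/4$. At $d=3/8$, case (ii) would give $\ell_j>2$. So case (i) holds there, and
$$a_j<(2-\Delta)-3/8-b_j<3/4.$$
This rules out (i) for every $d\le1/8$. Case (ii) requires $7/8-b_j<d<1-\Delta-b_j$, an interval of length $1/8-\Delta$. Hence $j\notin P_d$ on a subset of $[0,1/8]$ of length at least $\Delta$. ◁

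**Counting the load.** Let $z(d)$ be the number of links outside $T$ whose current load exceeds $d$. Loads never decrease, so
$$z(d)\ge|P_d\setminus T|\ge|T\setminus P_d|-1 .$$
Use this bound on $[0,1/8]$, and use $z(d)\ge z(3/8)$ on $[1/8,1/4]$. This gives
$$\sum_{j\notin T}\ell_j\ \ge\ \int_0^{1/4}z(d)\,\mathrm{d}d\ \ge\ \sum_{j\in T}\kappa_j-\tfrac14 .$$
By the claim, $W\ge2n-1/4\ge N-1/4$, contradicting (3). ∎

### 5.3 Limits to Congestion

*Proof of Theorem 2.4.* Fix a deterministic algorithm. We perform $N+3$ steps of Lemma 4.1.

**Placing six half-unit flows.** The first six steps use demand $1/2$ and sources $1,1,2,2,3,3$. In each, $V$ is the set of at most five middle switches that the pool has already used, and $K=21\le2N$. Outcome (a) puts five of these flows on one link, for a load of $5/2$. Otherwise, we obtain a pool with load $1/2$ on six different links.

**Adding unit flows.** Extend those six middle switches to a set $S$ of size $m=\lfloor N/2\rfloor+1$. Perform $N-3$ steps with demand 1 and sources $4,\dots,N$, taking $K=N$ and $V$ the complement of $S$. Outcome (a) gives load 3.

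Otherwise, a pool switch sends all $N-3$ unit flows through $S$. If its loads stay below $5/2$, then the six links take at most one unit flow each, and the other links at most two. This accounts for at most $2m-6\le N-4$ flows, a contradiction.

Lemma 3.1, with the flows grouped by server, gives $OPT\le1$. The adversary can generate only finitely many sequences, so Lemma 3.3 completes the proof. ∎

## 6 Temporary Flows: A Tight Lower Bound on Congestion

Departures let the adversary undo a failed attempt. In §6.1 we use this to replace the exponentially large pools of §4. In §6.2 we load some links almost fully while leaving every server almost empty. In §6.3 we add large flows on top.

### 6.1 Ladders

A *match* is played between an input switch and an output switch. The adversary sends some flows between them, observes the routing, names one switch the *winner*, and lets some of these flows depart. The other flows are *kept*. The rule for doing so depends on the application.

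A *ladder* is a list of $J$ initially idle switches on one side of the network, called *defenders*. A *challenger* is a switch on the opposite side. It may bring *initial flows*, whose other ends are separate switches that carry nothing else. A challenger or defender is *clean* if it carries exactly its initial flows, if any, and the flows kept from the matches it won.

**Lemma 6.1.** *Suppose that there are $p$ ladders, and that challengers are supplied one at a time, each assigned to a ladder. Suppose that a match can be played whenever both switches are clean and have fewer than $J$ wins. Then the adversary obtains a clean switch with $J$ wins using at most $pJ(J-1)+1$ challengers. The demand graph is a forest throughout.*

*Proof.* Each challenger plays the defenders of its ladder in order, until it loses or has $J$ wins. If it loses, then all of its flows depart except those kept from the lost match, and it retires. The defenders that it beat return to their earlier states, so every defender is clean when the next challenger starts.

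Every retirement gives a win to one of the $pJ$ defenders. After $pJ(J-1)+1$ retirements, some defender has $J$ wins. We stop as soon as any switch has $J$ wins.

Retired challengers and the far ends of initial flows are leaves of the demand graph. All other edges join the current challenger to defenders, so there is no cycle. ∎

*Proof of Corollary 2.6.* Suppose that there are at most $2n-2$ middle switches. Split them into a set $S$ and its complement, each of size at most $n-1$. A match consists of one unit flow, which is kept. The challenger wins if the flow is routed through $S$, and the defender wins otherwise.

A clean switch with fewer than $n$ wins has a free server. Apply Lemma 6.1, whose proof does not depend on the number of middle switches, with $p=1$ and $J=n$. We obtain a switch with $n$ unit flows on at most $n-1$ links. ∎

### 6.2 Preparing a Switch

Let $k,N,R$ be as in Theorem 2.5, and fix a deterministic algorithm. The adversary stops as soon as some load reaches $3-3/k$, so we assume that all loads are smaller.

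A *grain* is a flow of demand $1/k$. A ToR switch is *prepared* if it carries only grains, each of its servers carries at most one, and at least $N/(3k^3)$ of its links carry exactly $k-1$. We call those links *marked*.

**Lemma 6.2.** *Using $64k^4$ idle switches on each side, the adversary can produce a prepared switch and leave no other flows on the switches used. Throughout, the demand graph on these switches is a forest, and parallel flows have different sources and different destinations.*

*Proof.* Let $b=\lfloor N/(4k)\rfloor\ge N/(8k)$ and $J_1=\lceil(k-1)N/b\rceil\le8k^2$. We use one ladder of $J_1$ output switches, with idle input switches as challengers. Each match keeps $b$ grains. We maintain that, at a clean switch, the grains of any one server use different links.

**Playing a match.** A clean switch with fewer than $J_1$ wins has fewer than $(k-1)N$ grains. Hence more than $N/k$ of its servers have room for another grain.

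Among these servers, choose $2b$ disjoint source–destination pairs such that the two servers of a pair currently use no common middle switch. This can be done greedily. A source uses fewer than $k$ middle switches, and each of these carries fewer than $3k$ grains to the defender. The source therefore conflicts with fewer than $3k^2\le N/(2k)$ destinations. Fewer than $2b\le N/(2k)$ destinations have already been taken.

Send one grain between each pair. Its middle switch is new to its source or new to its destination. If at least $b$ grains use middle switches new to their sources, the challenger wins and $b$ such grains are kept. Otherwise, the defender wins, and we keep $b$ grains whose middle switches are new to their destinations. The invariant is preserved.

**Selecting the marked links.** Lemma 6.1 gives a clean switch with at least $(k-1)N$ grains, using at most $J_1^2\le64k^4$ switches per side. Let $h$ be the number of its links with at least $k-1$ grains. Then $(k-1)N\le3kh+(k-2)N$, so $h\ge N/(3k)$.

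Pick one of these $h$ links and select $k-1$ of its grains, which belong to different servers. Remove from consideration all links used by those servers, of which there are at most $k^2$. Repeat until none of the $h$ links remains. This picks at least $N/(3k^3)$ links, and no server has two selected grains. Finally, let all unselected flows of this construction depart. ∎

### 6.3 Proof of Theorem 2.5

Call a flow *large* if its demand is $1-1/k$. A marked link holds the load of one large flow, yet every server of a prepared switch still has room for a large flow.

**Designing the sequence of flows.** Let
$$g=\lfloor N/(30k^3)\rfloor\ge1,\qquad s=\lceil N/2\rceil+g,\qquad J_2=\lfloor N/g\rfloor-1\le60k^3 .$$
Let $S_1$ consist of the first $s$ middle switches and $S_2$ of the last $s$. Together they cover all middle switches. Every prepared switch therefore has at least $N/(6k^3)\ge5g$ marked links in $S_\sigma$ for some $\sigma\in\{1,2\}$.

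Use four ladders of length $J_2$, one for each side of the network and each $\sigma$. Produce challengers one at a time by Lemma 6.2, with their grains as initial flows. Assign each to the ladder on the opposite side with its value of $\sigma$.

In a match, send $2g$ large flows between disjoint pairs of servers that carry no large flow. Each of the two switches has at least $N-(J_2-1)g\ge2g$ such servers. If at least $g$ of these flows are routed through $S_\sigma$, the challenger wins and $g$ of those are kept. Otherwise, the defender wins and $g$ flows routed outside $S_\sigma$ are kept.

**Bounding the congestion of the algorithm.** Lemma 6.1 gives a clean switch with $J_2g>N-2g$ large flows.

- *It is a defender.* Its large flows use at most $N-s\le N/2-g$ links, so some link carries three of them.
- *It is a challenger.* Count each marked link in $S_\sigma$ as one more large flow. The $s$ links to $S_\sigma$ then carry more than $N+3g\ge2s$ large flows, so some link carries three.

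In both cases a load reaches $3-3/k$.

**Bounding the minimum congestion and the size of the network.** The demand graph is always a forest, and parallel flows have different sources and different destinations. Lemma 3.1, with the flows grouped by server, gives $OPT\le1$ at every moment.

When a challenger retires, the other switches used to prepare it are idle again and can be reused. The number of switches needed on each side is therefore at most
$$4J_2^2+2J_2+64k^4\le15000k^6 .$$

The strategy has bounded length, so it generates finitely many sequences. Lemma 3.3 extends the bound to randomized algorithms in the same network. ∎

## 7 Related Work

**Minimum congestion routing.** The model, the Unsorted Greedy bound of 3, and the previous online lower bound of 2 appear in [FAS+25]. That lower bound needs only $R=3$ for deterministic algorithms, so our results do not subsume it for small networks. We know of no earlier online lower bound above 2, and of no earlier guarantee bounded away from 3 for all $N$.

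**Nonblocking networks and edge coloring.** A related line of work fixes the congestion at 1 and minimizes the number of middle switches [Clo53, MT89, CG07]. Gajjala and Khan [GK26] give recent offline bounds. Online, for large $R$, Tsai, Wang, and Hwang [TWH01] proved lower bounds of $2n-1$ middle switches for unit flows and $3n-2$ for multirate flows, where $n$ is the number of servers per ToR switch. The idea of collecting many vertices with identical histories, used in Lemma 4.1, is due to Bar-Noy, Motwani, and Naor [BMN92]. Awarding each flow to one of its two ends, as our matches do, resembles the edge orientation game of Ajtai et al. [AAN+98].

**Online scheduling.** Geometrically growing jobs are a standard tool in scheduling lower bounds. Lemmas 4.2 and 4.3 use them against an algorithm with fewer machines than the optimum. Azar, Epstein, and van Stee [AES00] study the opposite case. Two of our findings have analogues on identical machines: knowing the optimum helps [AR01], and the greedy algorithm is optimal among deterministic algorithms for temporary jobs [AE04].

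## 8 Discussion and Open Questions

Over all Clos networks, Unsorted Greedy has the best deterministic competitive ratio for permanent flows and the best congestion for temporary flows. It does not have the best congestion for permanent flows. Congestion and approximation, which had the same known bounds, are therefore different online problems.

For permanent flows, we have not determined the best congestion, which lies in $[5/2,23/8]$, or the best randomized competitive ratio, which lies in $[5/2,3]$. Lemma 3.3 does not extend Theorem 2.1 to randomized algorithms, because the round at which the sequence is cut, and hence $OPT$, depends on the algorithm.

Theorem 2.1 also needs $R$ to be at least exponential in $N$. In online edge coloring of simple graphs, the greedy bound can be beaten once degrees are superlogarithmic in the number of vertices [BSVW24]. It is natural to ask whether a ratio bounded away from 3 is possible for permanent flows when $R$ is polynomial in $N$. Theorem 2.5 rules out the corresponding improvement in congestion for temporary flows. Finally, this paper does not settle whether $3/2$ is the tight offline bound.
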